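\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\MGM}{\mathit{MGM}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}

\begin{document}

\title[A short proof of V-cycle optimality for DCT-III matrices]
{A short proof of V-cycle optimality for DCT-III matrices whose symbol
has a single zero at $0$ or $\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider unilevel DCT-III matrices, with the Strang correction,
generated by a nonnegative even trigonometric polynomial $f$ whose only
zero is at the origin and has order $2q$. Tablino Possio proved that the
V-cycle with projector symbol $(1+\cos x)^q$ and Richardson
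post-smoothing is optimal for them. We give a short, self-contained proof.
A commutation relation replaces the block diagonalization of the coarse
grid correction, and a convexity inequality replaces the
Perron--Frobenius analysis of the coarse symbols. Each cycle multiplies
the energy norm of the error by at most $(1-18^{-q}\mu^{-2})^{1/2}$, where
$\mu$ is the ratio of the maximum to the minimum of $f(x)/(1-\cos x)^q$.
With suitably changed projectors, a single zero at $\pi$ is covered as well.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Multigrid methods for structured linear systems can be designed from the
symbol of the coefficient matrix: its zeros indicate which vectors the
coarse space must represent. This approach goes back to \cite{FS}. For the
circulant, Hartley and $\tau$ algebras, V-cycle optimality was established
in \cite{ADS,AD}. Later work relates the question to the stability of
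subdivision schemes \cite{CDRT} and to the norm of the coarse grid
projector \cite{NN}, and treats matrix-valued symbols \cite{BDFF}. For
tridiagonal Toeplitz matrices there is also a direct proof, based on
formulas for the entries of all the coarse matrices \cite{CDS}.

Our subject is the DCT-III algebra, which is associated with reflecting
boundary conditions in differential problems and in deblurring \cite{NCT}.
Chan, Serra-Capizzano and Tablino Possio \cite{CST} introduced a multigrid
method (MGM) for this algebra and analyzed its two-grid version. Tablino
Possio \cite[Theorem 4.7]{TP} then proved that, for a polynomial symbol
vanishing only at the origin, the V-cycle is optimal in the following sense.

\begin{defn}[see \cite{AN,TP}]\label{def:opt}
An iteration for a family of systems $A_mx=b$ of growing size $m$ is called
\emph{optimal} when
\begin{enumerate}
\item one step costs no more than a constant times a product of $A_m$ with
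a vector;
\item any prescribed error reduction is achieved in a number of steps that
is bounded uniformly in $m$.
\end{enumerate}
\end{defn}

The proof in \cite{TP}, the only one we know, works within the theory of
Ruge and St\"uben \cite{RS} and has two main parts. The first reduces the
coarse grid correction to $2\times2$ blocks in the cosine basis and
estimates the resulting rational expressions. The second writes each coarse
symbol as the product of a fixed vanishing factor and a positive polynomial
$\psi_s$, and bounds $\max\psi_s/\min\psi_s$ uniformly in the level $s$.
It does so by showing that $\psi_s$ converges, through the matrix
representation and the Perron--Frobenius argument of \cite{ADS}.

Our aim is to prove the same theorem without either part. We keep the
method and the factorization of the symbols, and we use two observations.
\begin{itemize}
\item The error left by an exact coarse grid correction is, up to the
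matrix generated by $\psi_s$, a vector of the form $(a,-a,b,-b,\dots)$.
Such a vector visibly has large energy (Proposition \ref{prop:approx}).
\item If the zero has order $2q$, a lower bound for $\psi_s$ by a multiple
of $((2+\cos x)/3)^q$ passes unchanged to the next level, by convexity
(Proposition \ref{prop:bounds}).
\end{itemize}
Only elementary linear algebra and Jensen's inequality are needed, and no
result from the papers cited is assumed. The proof also gives an explicit
convergence factor. Several ingredients are classical and are credited where
they occur; the contribution lies in the two propositions just mentioned.

In \S\ref{sec:mgm} we describe the V-cycle and prove the standard criterion
for its convergence. In \S\ref{sec:dct} we collect the identities needed
for DCT-III matrices. The optimality theorem is proved in
\S\ref{sec:vcycle}, followed by the case of a zero at $\pi$. The operation
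count and some final comments are in \S\ref{sec:cost}.

\section{Multi-grid methods}\label{sec:mgm}

Let $A_0$ be a real symmetric positive definite matrix of order $m_0$. Fix
sizes $m_0>m_1>\dots>m_{s_{\min}}\ge1$, with $s_{\min}\ge1$, and matrices
$P_s\in\mathbb{R}^{m_{s+1}\times m_s}$ of full rank, and put
$A_{s+1}=P_sA_sP_s^T$. Vectors may be complex. We write $\|v\|_2$ for the
Euclidean norm and $\|v\|_A^2=v^HAv$, and we use the same notation for the
induced matrix norms.

At level $s_{\min}$ the V-cycle solves its system exactly. At a level
$s<s_{\min}$ it updates an approximate solution $x$ of $A_sx=b$ in three
stages:
\begin{enumerate}
\item perform $\nu_\pre$ pre-smoothing steps;
\item apply one cycle, starting from zero, to $A_{s+1}y=P_s(A_sx-b)$, and
replace $x$ by $x-P_s^Ty$;
\item perform $\nu_\post$ post-smoothing steps.
\end{enumerate}
Hence the iteration matrices are $\MGM_{s_{\min}}=O$ and
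\[
\MGM_s=V_{s,\post}^{\nu_\post}
\bigl[I-P_s^T(I-\MGM_{s+1})A_{s+1}^{-1}P_sA_s\bigr]V_{s,\pre}^{\nu_\pre}.
\]
Throughout the paper $\nu_\pre\ge0$ and $\nu_\post\ge1$ are fixed, and
\begin{equation}\label{eq:smoothers}
\|V_{s,\pre}\|_{A_s}\le1,\qquad
V_{s,\post}=I-\omega_sA_s,\qquad 0<\omega_s\le1/\|A_s\|_2 .
\end{equation}
We also assume that a pre-smoothing step costs at most a constant times a
product with $A_s$. Richardson pre-smoothing with any parameter in
$(0,2/\|A_s\|_2]$ meets these requirements.

The next criterion is a form of the bound of McCormick \cite{McC} and of
Ruge and St\"uben \cite{RS}. We include its proof, whose first step is the
usual duality argument.

\begin{thm}\label{thm:criterion}
Let $0<\delta\le1$ and assume \eqref{eq:smoothers}. Suppose that, for all
$s<s_{\min}$,
\begin{equation}\label{eq:criterion}
P_sA_sw=0\quad\Longrightarrow\quad
\omega_s\|w\|_{A_s}^2\ge\delta\|w\|_2^2 .
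\end{equation}
Then $\|\MGM_0\|_{A_0}\le\sqrt{1-\delta}$.
\end{thm}

\begin{proof}
We argue by induction from the coarsest level, and drop the index $s$.
Let $v$ be the error after pre-smoothing. With $y=A_{s+1}^{-1}PAv$ we have
$v=w+P^Ty$ and $PAw=0$, so $w$ is $A$-orthogonal to the range of $P^T$.
After the coarse grid correction the error is $\hat v=w+P^T\MGM_{s+1}y$.
Since $\|w\|_A^2=w^HA\hat v\le\|w\|_2\|A\hat v\|_2$, condition
\eqref{eq:criterion} gives $\delta\|w\|_A^2\le\omega\|A\hat v\|_2^2$.
As $(1-\xi)^2\le1-\xi$ on $[0,1]$, we obtain
\begin{align*}
\|(I-\omega A)\hat v\|_A^2
&\le\|\hat v\|_A^2-\omega\|A\hat v\|_2^2
\le(1-\delta)\|w\|_A^2+\|\MGM_{s+1}y\|_{A_{s+1}}^2\\
&\le(1-\delta)\bigl(\|w\|_A^2+\|y\|_{A_{s+1}}^2\bigr)
=(1-\delta)\|v\|_A^2 .
\end{align*}
The other smoothing steps do not increase the $A$-norm.
\end{proof}

\section{Multi-grid methods for DCT-III matrices}\label{sec:dct}

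For $j=1,\dots,m$ let $x_j=(j-1)\pi/m$. The DCT-III matrix with symbol $f$
is $C_m(f)=Q_m\operatorname{diag}(f(x_j))Q_m^T$, where $Q_m$ is the
orthogonal matrix
\[
Q_m=\Bigl[\sqrt{(2-\delta_{j,1})/m}\,
\cos\bigl((i-\tfrac12)x_j\bigr)\Bigr]_{i,j=1}^m .
\]
It is convenient to use the variable
\[
t=\sin^2(x/2)\in[0,1],
\]
in which even trigonometric polynomials become algebraic polynomials.
Let $\chi$ be the characteristic function of $2\pi\mathbb{Z}$, let $e$ be
the vector of ones, and set
\[
L=C_m(t),\qquad J=C_m(\chi)=ee^T/m .
\]
All our symbols have the form $f=g(t)+c\chi$ with $g$ a real polynomial,
and then $C_m(f)=g(L)+cJ$. Notice that $0\le L\le I$, that $LJ=0$, and
that the kernel of $L$ is spanned by $e$.

Extend vectors by reflection: $v_{1-i}=v_i$ and $v_{m+i}=v_{m+1-i}$. The
matrix $C_m(\cos kx)$ then acts by $v_i\mapsto(v_{i-k}+v_{i+k})/2$, as one
checks on the columns of $Q_m$. Since $t=(1-\cos x)/2$ and
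$4t(1-t)=(1-\cos2x)/2$, this gives
\begin{equation}\label{eq:stencils}
(Lv)_i=\frac{2v_i-v_{i-1}-v_{i+1}}4,\qquad
\bigl(4L(I-L)v\bigr)_i=\frac{2v_i-v_{i-2}-v_{i+2}}4 .
\end{equation}
In particular $L$ is tridiagonal, and
\begin{equation}\label{eq:form}
v^HLv=\frac14\sum_{i=1}^{m-1}|v_{i+1}-v_i|^2 .
\end{equation}

For even $m$, the cutting operator $T\in\mathbb{R}^{(m/2)\times m}$ is
defined by $(Tv)_i=(v_{2i-1}+v_{2i})/\sqrt2$. We denote by $L'$ and $J'$
the matrices $L$ and $J$ of order $m/2$. Directly from the definitions,
$TT^T=I$ and $TJ=J'T$. The method of \cite{CST,TP} takes $m_{s+1}=m_s/2$
and
\[
P_s=T\,C_{m_s}(p_s).
\]
Our symbols $p_s$ will be positive on $[0,\pi)$, so $P_s$ has full rank.

\begin{lem}\label{lem:cut}
We have
\begin{equation}\label{eq:commute}
4\,TL(I-L)=L'T,\qquad TLT^T=\tfrac12L' .
\end{equation}
Moreover, $z^HLz\ge\frac12\|z\|_2^2$ whenever $Tz=0$.
\end{lem}

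\begin{proof}
The vector $v=T^Ty$ has entries $v_{2i-1}=v_{2i}=y_i/\sqrt2$, also after
extending $v$ and $y$ by reflection. A shift of $v$ by two places therefore
corresponds to a shift of $y$ by one place. By \eqref{eq:stencils},
$4L(I-L)T^T=T^TL'$, which is the transpose of the first identity. By
\eqref{eq:form}, $v^HLv=\frac12y^HL'y$, which is the second.
Finally, $Tz=0$ means $z_{2i}=-z_{2i-1}$, and the terms of odd index in
\eqref{eq:form} already add up to $\frac12\|z\|_2^2$.
\end{proof}

These identities give a quick derivation of the formula of \cite{CST} for
the coarse symbols. From now on we write
\[
u=4t(1-t)=\sin^2x,
\]
which is the value of the variable $t$ at $2x$. As $t$ runs over $[0,1]$,
the variable $u$ covers $[0,1]$.

\begin{lem}\label{lem:symbol}
For each polynomial $g$ there is a polynomial $\hat g$, of degree at most
$(\deg g+1)/2$, such that
\[
\hat g(u)=(1-t)g(t)+t\,g(1-t),\qquad Tg(L)T^T=\hat g(L').
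\]
\end{lem}

\begin{proof}
The polynomials $u^k$ and $tu^k$, $k\ge0$, have degrees $2k$ and $2k+1$ in
$t$, so by linearity it suffices to treat them. For these, the first
formula gives $\hat g=u^k$ and $\hat g=\frac12u^{k+1}$, respectively, and
the second follows from \eqref{eq:commute} and $TT^T=I$.
\end{proof}

Since also $TJT^T=J'$, it follows that if $A_s=C_{m_s}(f_s)$, then
$A_{s+1}=C_{m_{s+1}}(f_{s+1})$ with
\begin{equation}\label{eq:coarse}
f_{s+1}(2x)=(1-t)\,(p_s^2f_s)(x)+t\,(p_s^2f_s)(\pi-x),
\qquad 0\le x\le\pi/2 .
\end{equation}

\section{V-cycle optimal convergence}\label{sec:vcycle}

Fix an integer $q\ge1$ and the projector symbol
\[
p=(1+\cos x)^q=2^q(1-t)^q .
\]
We begin with the estimate needed in \eqref{eq:criterion}, on a single
level.

\begin{prop}\label{prop:approx}
Let $m$ be even, let $c>0$, and let $\psi$ be a polynomial with
$0<\alpha\le\psi\le\beta$ on $[0,1]$. Put $A=C_m(t^q\psi(t)+c\chi)$ and
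$P=TC_m(p)$. If $PAw=0$, then
\[
\|w\|_A^2\ge\frac{\alpha^2}{2^q\beta}\,\|w\|_2^2 .
\]
\end{prop}

\begin{proof}
Write $A=(L^q+\kappa J)\psi(L)$ with $\kappa=c/\psi(0)>0$. By
\eqref{eq:commute},
\begin{equation}\label{eq:key}
2^qPA=4^q\,T(I-L)^q(L^q+\kappa J)\,\psi(L)
=\bigl((L')^q+4^q\kappa J'\bigr)\,T\,\psi(L).
\end{equation}
The factor in parentheses on the right is positive definite. Hence
$z=\psi(L)w$ satisfies $Tz=0$, and Lemma \ref{lem:cut} gives
$z^HLz\ge\frac12\|z\|_2^2$. Jensen's inequality, applied to the eigenvalues
of $L$, turns this into $z^HL^qz\ge2^{-q}\|z\|_2^2$. Therefore
\begin{equation}\label{eq:chain}
\|w\|_A^2\ge w^HL^q\psi(L)w\ge\frac{z^HL^qz}{\beta}
\ge\frac{\|z\|_2^2}{2^q\beta}\ge\frac{\alpha^2}{2^q\beta}\|w\|_2^2 .
\qedhere
\end{equation}
\end{proof}

Next we follow the symbols through the levels. The recursion below is that
of \cite[Lemma 4.5]{TP}, written in the variable $t$.

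\begin{lem}\label{lem:recursion}
Let $f_0=t^q\psi_0(t)+c_0\chi$ with $\psi_0$ a polynomial, and let $p_s=p$
on every level. Then $f_s=t^q\psi_s(t)+4^{qs}c_0\chi$, where
\begin{equation}\label{eq:psi}
\psi_{s+1}(u)=(1-t)^{q+1}\psi_s(t)+t^{q+1}\psi_s(1-t),
\end{equation}
and $\psi_s$ is a polynomial of degree at most $\max\{\deg\psi_0,\,q+1\}$.
\end{lem}

\begin{proof}
By induction, $p^2f_s=u^q(1-t)^q\psi_s(t)+4^{q(s+1)}c_0\chi$. Insert this
in \eqref{eq:coarse}. Lemma \ref{lem:symbol}, with $g=(1-t)^q\psi_s$, shows
that $\psi_{s+1}$ is a polynomial of degree at most $(q+1+\deg\psi_s)/2$.
\end{proof}

\begin{prop}\label{prop:bounds}
In Lemma \ref{lem:recursion}, suppose that $0<\lambda\le\psi_0\le\Lambda$
on $[0,1]$. Then $3^{-q}\lambda\le\psi_s\le\Lambda$ on $[0,1]$ for every $s$.
\end{prop}

\begin{proof}
The upper bound follows from \eqref{eq:psi}, because
$(1-t)^{q+1}+t^{q+1}\le1$. For the lower bound let $h(t)=1-\frac23t$, so
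that $\frac13\le h\le1$ and
\begin{equation}\label{eq:h}
(1-t)^2h(t)+t^2h(1-t)=1-\tfrac83t(1-t)=h(u).
\end{equation}
We have $\psi_0\ge\lambda h^q$. If $\psi_s\ge\lambda h^q$, then
\eqref{eq:psi}, the convexity of $\xi\mapsto\xi^q$ and \eqref{eq:h} give
\[
\psi_{s+1}(u)\ge\lambda\Bigl[(1-t)\bigl((1-t)h(t)\bigr)^q
+t\bigl(t\,h(1-t)\bigr)^q\Bigr]\ge\lambda h(u)^q .
\qedhere
\]
\end{proof}

We can now prove \cite[Theorem 4.7]{TP}, with an explicit rate. That the
zero is unique is a standing assumption in \cite[\S4]{TP}; we include it in
the statement.

\begin{thm}\label{thm:main}
Let $\tilde f_0$ be an even nonnegative trigonometric polynomial whose only
zero modulo $2\pi$ is at $0$ and has order $2q$. Let $m_{s+1}=m_s/2$, and
let
\[
A_0=C_{m_0}(\tilde f_0+c_0\chi),\qquad c_0=\tilde f_0(\pi/m_0),
\]
be the Strang-corrected matrix. For $s<s_{\min}$ take $p_s=(1+\cos x)^q$
and $V_{s,\post}=I-A_s/\|f_s\|_\infty$, with pre-smoothing, if any, as in
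\S\ref{sec:mgm}. Then
\begin{equation}\label{eq:rate}
\|\MGM_0\|_{A_0}\le\sqrt{1-\frac1{18^q\mu^2}},
\end{equation}
where $\mu$ is the ratio of the maximum to the minimum of the positive
trigonometric polynomial $\tilde f_0(x)/(1-\cos x)^q$. For every
$b\in\mathbb{C}^{m_0}$ and every initial guess, the V-cycle converges to
the solution of $A_0x=b$, and it is optimal in the sense of Definition
\ref{def:opt}.
\end{thm}

\begin{proof}
As a polynomial in $t$, the function $\tilde f_0$ has a root of
multiplicity $q$ at $0$ and no other root in $[0,1]$. Thus
$\tilde f_0=t^q\psi_0(t)$ with $\psi_0>0$ on $[0,1]$. Let $\lambda$ and
$\Lambda$ be the minimum and the maximum of $\psi_0$ there, so that
$\mu=\Lambda/\lambda$. From $t\le x^2/4$ we get
\begin{equation}\label{eq:c0}
0<c_0\le\Lambda\Bigl(\frac{\pi}{2m_0}\Bigr)^{2q}.
\end{equation}
For $s<s_{\min}$ we have $m_s\ge2$, hence
$4^{qs}c_0\le\Lambda(\pi/(2m_s))^{2q}\le\Lambda$. Together with Lemma
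\ref{lem:recursion} and Proposition \ref{prop:bounds}, this gives
$\|A_s\|_2\le\|f_s\|_\infty\le\Lambda$. So $\omega_s=1/\|f_s\|_\infty$
satisfies \eqref{eq:smoothers} and $\omega_s\ge1/\Lambda$.

Proposition \ref{prop:approx}, with $\alpha=3^{-q}\lambda$ and
$\beta=\Lambda$, now yields \eqref{eq:criterion} with
\[
\delta=\frac1\Lambda\cdot\frac{(3^{-q}\lambda)^2}{2^q\Lambda}
=\frac1{18^q\mu^2}.
\]
Theorem \ref{thm:criterion} gives \eqref{eq:rate}. Consequently
$\lceil2\cdot18^q\mu^2\log(1/\varepsilon)\rceil$ cycles reduce the
$A_0$-norm of the error by any factor $\varepsilon\in(0,1)$, whatever $m_0$
and $s_{\min}$ are. The cost of a cycle is $O(m_0)$ by the degree bound in
Lemma \ref{lem:recursion}; the count is given in \S\ref{sec:cost}.
\end{proof}

\begin{rem}
Both key identities have classical relatives. Identity \eqref{eq:key} is a
higher order counterpart of a familiar fact about hierarchical bases
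\cite{Y}: in one dimension, the hat functions at the new nodes span the
energy-orthogonal complement of the coarse space. It is also akin to the
commutation of a subdivision scheme with differences \cite{DL}. The
function $h=(2+\cos x)/3$ is the symbol of the mass matrix of linear finite
elements, and \eqref{eq:h} is its two-scale relation, known from the theory
of spline wavelets \cite{D}, where the variable $t$ is also customary.
\end{rem}

The case of a single zero at $\pi$, discussed at the end of \cite[\S4]{TP},
follows in the same way. The first projector symbol must then vanish at
$0$, apart from its rank-one correction. We therefore use $1-\cos x$ in it,
as \cite[Definition 4.2]{TP} requires, although $1+\cos x$ is printed in
that discussion.

\begin{cor}\label{cor:pi}
Let $A_0=C_{m_0}(f_0)$ with $f_0=(1-t)^q\psi_0(t)$, where $\psi_0$ is a
polynomial with $0<\lambda\le\psi_0\le\Lambda$ on $[0,1]$. Take
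\[
p_0=(1-\cos x)^{q+1}+d\chi,\qquad d=(1-\cos(\pi/m_0))^{q+1},
\]
and $p_s=(1+\cos x)^{q+1}$ for $s\ge1$, with sizes and smoothers as in
Theorem \ref{thm:main}. Then the V-cycle is optimal, and
$\|\MGM_0\|_{A_0}^2\le1-\lambda^2/(18\cdot72^q\Lambda^2)$.
\end{cor}

\begin{proof}
The matrix $A_0$ is positive definite, since $\pi$ is not a grid point.
Formula \eqref{eq:coarse} gives $f_1=t^{q+1}\psi_1(t)+c_1\chi$, with
\[
\psi_1(u)=t^{q+1}\psi_0(t)+(1-t)^{q+1}\psi_0(1-t),\qquad c_1=d^2\psi_0(0).
\]
Here $2^{-q}\lambda\le\psi_1\le\Lambda$, and
$0<c_1\le\Lambda(\pi/(2m_1))^{2q+2}$ because $1-\cos x\le x$ for $x\ge0$.
The proof of Theorem \ref{thm:main} uses the value of $c_0$ only through
\eqref{eq:c0}. So it applies from level $1$ on, with $q+1$ and
$2^{-q}\lambda$ in place of $q$ and $\lambda$, and gives
\eqref{eq:criterion} for $s\ge1$ with
$\delta=\lambda^2/(18\cdot72^q\Lambda^2)$.

On level $0$, let $P_0A_0w=0$ and $z=\psi_0(L)w$. By \eqref{eq:commute},
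\[
0=P_0A_0w=2^{1-q}(L')^qTLz+dJ'Tz .
\]
The two terms are orthogonal, so both vanish, and $TLz$ is a constant
vector. Its entries sum to zero, hence $TLz=0$. By \eqref{eq:stencils} this
says that $z_{2i+1}-z_{2i}$ does not depend on $i$, so it equals
$z_1-z_0=0$. Only the terms of odd index remain in \eqref{eq:form}, and
they add up to at most $\frac12\|z\|_2^2$. Thus
$z^H(I-L)z\ge\frac12\|z\|_2^2$. Jensen's inequality and \eqref{eq:chain},
with $I-L$ in place of $L$ in the $q$th powers, give
$\|w\|_{A_0}^2\ge2^{-q}\lambda^2\Lambda^{-1}\|w\|_2^2$. Since
$\omega_0\ge1/\Lambda$, condition \eqref{eq:criterion} also holds for
$s=0$, and Theorem \ref{thm:criterion} applies. The cost is counted in
\S\ref{sec:cost}.
\end{proof}

\section{Computational costs and conclusions}\label{sec:cost}

We complete the verification of the first condition in Definition
\ref{def:opt}. By Lemma \ref{lem:recursion}, each $A_s$ is a polynomial of
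bounded degree in the tridiagonal matrix $L$, plus a multiple of $J$. The
same is true of $C_{m_s}(p_s)$. Products with $A_s$, $P_s$ and $P_s^T$
therefore take $O(m_s)$ operations, with a constant independent of $s$.
The symbols and their maxima are computed once, from a bounded number of
coefficients on each level.

The coarsest system also has linear cost, even if its size is not kept
bounded. It reads $(B+cJ)x=r$, where $c>0$ and $B$ is banded and positive
semidefinite with kernel spanned by $e$. Deleting the last row and column
of $B$ leaves a positive definite band matrix. Band Cholesky factorization
then gives a solution $y$ of $By=(I-J)r$ with last entry zero; the deleted
equation holds because both sides have zero sum. The required solution is
$x=(I-J)y+c^{-1}Jr$. Since $\sum_sm_s<2m_0$, a whole cycle costs $O(m_0)$
operations, as does a product with $A_0$.

In conclusion, the optimality theorem of \cite{TP} follows from the two
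identities \eqref{eq:key} and \eqref{eq:h}, each combined with Jensen's
inequality. The convergence of $\psi_s$, which is proved in \cite{TP}, is
neither needed nor obtained here. The constant in \eqref{eq:rate} is not
claimed to be sharp, and the experiments in \cite[\S5]{TP} show much faster
convergence. They also suggest that projectors of lower order may suffice.
Our argument does not cover those, since \eqref{eq:key} pairs each factor
$L$ of the matrix with a factor $I-L$ of the projector.

\end{document}
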